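# Frank–Wolfe Method with Volume Correction: Linear Convergence to Wardrop Equilibrium without Pyramidal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibria of congestion games with exponentially many strategies are commonly computed by Frank–Wolfe methods, which alternate between finding best responses and reweighting the strategies found so far. Their known linear rates need a growth condition and depend on geometric constants such as the pyramidal width. We remove both requirements by changing only the reweighting step, which now rewards the volume spanned by the current mixed profile. For $n$ resources with nondecreasing $L$-Lipschitz costs, our method finds an $\epsilon$-approximate Wardrop equilibrium in $O(n\log(2+nL/\epsilon))$ iterations, for all strategy sets and any number of populations. More generally, it minimizes a convex function with $L$-Lipschitz gradient over any compact convex set in $\mathbb R^n$ of diameter at most $D$ with
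$$O\Big(1+n\log\Big(1+\frac{LD^2}{n\epsilon}\Big)\Big)$$
linear optimizations. We prove a matching lower bound for deterministic algorithms on general polytopes, for $n\ge2$ and $LD^2/\epsilon$ above an absolute constant. If the entropy numbers of the set decay as $k^{-\beta}$ with $\beta>1/2$, the same method needs only $O(\epsilon^{-1/(2\beta)})$ iterations, independently of $n$. These bounds count linear optimizations; each reweighting step is a convex program.

## 1 Introduction

In a combinatorial congestion game, a strategy is a subset of $n$ resources, such as a path within a toll budget or a Steiner tree. The strategies are too numerous to list, so algorithms reach them through best responses. Frank–Wolfe methods do this in a natural way. They keep a mixture of known strategies, compute a best response to the costs that this mixture causes, and update the mixture.

Nakamura, Sakaue, and Yasuda (2020) made this approach widely applicable by computing best responses on zero-suppressed binary decision diagrams (ZDDs). A pass over the diagrams is the expensive operation, so the number of iterations is the quantity to control. They proved a bound of $O(\mathrm{poly}(n)/\epsilon)$ for the fully corrective method, and a bound of $O(\mathrm{poly}(n)\log\epsilon^{-1})$ under two further assumptions.

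**Strong Convexity.** The potential must be strongly convex. This excludes resources with constant costs and the quartic costs used in traffic models.

**Large Pyramidal Width.** The reciprocal of the pyramidal width of the strategy polytope must be polynomial in $n$. They supported this assumption with a conjecture of Lacoste-Julien and Jaggi (2015), which Zhao (2026) has since refuted.

Assumptions of these two kinds run through the theory of linearly convergent Frank–Wolfe methods. We show that neither is needed.

### 1.1 Our Contribution

The fully corrective method minimizes the potential over the known strategies. We instead minimize the potential minus a small multiple of a concave measure of volume. A sufficiently good new strategy can then be mixed in so that the loads barely move, while the regularized objective falls by a fixed amount. This amount does not depend on the shape of the strategy set. Our results are as follows.

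- **Linear convergence on every convex set.** For a convex objective with $L$-Lipschitz gradient, the duality gap reaches $\epsilon$ in $O(1+n\log(1+LD^2/(n\epsilon)))$ iterations (Theorem 1). This bound contains both the classical $O(1+LD^2/\epsilon)$ rate and a linear rate that depends only on the dimension. A linear rate also holds if the gradient is merely continuous.
- **Wardrop equilibria.** For nondecreasing $L$-Lipschitz costs, $O(n\log(2+nL/\epsilon))$ passes over the ZDDs give an $\epsilon$-approximate equilibrium (Theorem 2).
- **Faster dimension-free rates.** For smooth convex objectives and sets with entropy numbers $O(k^{-\beta})$, $\beta>1/2$, the count is $O(\epsilon^{-1/(2\beta)})$. The method need not know $\beta$ (Theorem 3).
- **Non-monotone costs and approximate best responses.** For smooth, possibly nonconvex objectives in fixed dimension, $O(1/\epsilon)$ oracle calls give a point that the oracle cannot improve by more than $\epsilon$ to first order (Theorem 4).
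- **Optimality.** The smooth bound of Theorem 1 is optimal up to a constant among deterministic algorithms on general polytopes, even if they may query arbitrary directions. This holds for $n\ge2$ and $LD^2/\epsilon\ge10^5$ (Theorem 5).

Every query of our method is the gradient at a convex combination of earlier answers, apart from the starting query. To our knowledge, it is the first such method with a polynomial bound in $n$ and $\log\epsilon^{-1}$ that is free of geometric constants.

### 1.2 Related Work

The method of Frank and Wolfe (1956) needs $O(LD^2/\epsilon)$ iterations, and $\Omega(\min\{n,LD^2/\epsilon\})$ are necessary (Jaggi 2013; Lan 2013). Full correction goes back to Holloway (1974). Linear rates on polytopes were proved by Garber and Hazan (2016), Lacoste-Julien and Jaggi (2015), Beck and Shtern (2017), and Peña and Rodríguez (2019); see Garber (2026) for recent work. They require a growth condition, and either a condition number of the polytope or special structure. The closely related algorithm of Wolfe can take exponential time (De Loera, Haddock, and Rademacher 2020). For nonconvex objectives, Lacoste-Julien (2016) proved an $O(1/\epsilon^2)$ bound.

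If arbitrary queries are allowed, a count of order $n\log(nLD^2/\epsilon)$ is already available. One runs a cutting-plane method on the dual problem (Tarasov, Khachiyan, and Erlikh 1988; Vaidya 1996; Lee, Sidford, and Wong 2015) and recovers a primal solution from a certificate (Nemirovski, Onn, and Rothblum 2010). Rescaling methods also give polynomial bounds (Dadush, Végh, and Zambelli 2020). The prices queried by these methods need not be the costs of any feasible profile, and the cutting-plane bounds grow with $n$ at every accuracy. Theorem 1 obtains the cutting-plane count within the Frank–Wolfe scheme and sharpens it to the optimal one. Theorem 3 gives rates that neither classical bound implies.

Our construction borrows from several sources. Using central solutions of the restricted problem is an established idea in column generation (Goffin, Haurie, and Vial 1992; Gondzio, González-Brevis, and Munari 2016). Our regularizer is a ridge version of the variational problem behind $\ell_1$ Lewis weights (Lewis 1978; Cohen and Peng 2015), and Lee and Sidford (2019) built barriers from Lewis weights. Lemma 3 is a primal counterpart of the volume reduction in the inscribed ellipsoid method of Tarasov, Khachiyan, and Erlikh (1988). The log-determinant bound in Lemma 1 resembles the information gain of Srinivas et al. (2010).

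Siegel and Xu (2022) proved entropy rates for the orthogonal greedy algorithm, whose iterates are linear combinations and may leave the feasible set. Theorem 3 obtains such rates for constrained optimization. Our lower bound adapts the nested resisting oracle of Nemirovski and Yudin (1983).

## 2 Background

### 2.1 Problem Settings

There are $r$ populations with masses $m^p>0$ summing to one. Population $p$ has a nonempty strategy set $\mathcal S^p\subseteq2^{[n]}$. A strategy profile distributes each population over its strategies. The resulting load vectors form the polytope
$$\mathcal K=\sum_{p\in[r]}m^p\,\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S^p\}\subseteq[0,1]^n .$$
Resource $i$ has a continuous cost function $c_i$, and strategy $S$ costs $c_S(y)=\sum_{i\in S}c_i(y_i)$. The potential $\Phi(y)=\sum_i\int_0^{y_i}c_i(\theta)\,d\theta$ has gradient $(c_i(y_i))_{i\in[n]}$. It is convex when the costs are nondecreasing.

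The *regret* of a player is the cost of her strategy minus the least cost in her strategy set. As in Nakamura, Sakaue, and Yasuda (2020), a profile is an *$\epsilon$-approximate Wardrop equilibrium* if every strategy in use has regret at most $2\epsilon$.

### 2.2 Frank–Wolfe Algorithm

We work in a more general setting. Let $\mathcal K\subset\mathbb R^n$ be compact and convex, with Euclidean diameter at most $D>0$. Let $f$ be continuously differentiable on $\mathcal K$, with minimum $f^*$. Given $y\in\mathcal K$, the *oracle* returns some $s\in\operatorname{argmin}_{u\in\mathcal K}\langle\nabla f(y),u\rangle$. The *duality gap* is
$$g(y)=\langle\nabla f(y),y-s\rangle .$$
For convex $f$ we have $f(y)-f^*\le g(y)$. For $f=\Phi$, the gap is the average regret of the players.

### 2.3 Zero-suppressed Binary Decision Diagrams

A ZDD represents a set family by paths in an acyclic graph (Minato 1993). We need only one property: a cheapest member of the family can be found in time linear in the size of the diagram. One pass over the $r$ diagrams therefore gives best responses $S^1,\dots,S^r$ and the oracle answer $\sum_pm^p\mathbf 1_{S^p}$. Any mixture of oracle answers comes with an explicit strategy profile.

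## 3 Proposed Method

The method keeps a *pool* $s_1,\dots,s_\ell$ of oracle answers and a probability vector $z$, with load $y(z)=\sum_jz_js_j$. It approximately minimizes
$$\Psi(z)=f(y(z))-\mu V_\rho(z)$$
and gradually decreases $\mu$. Section 3.1 defines $V_\rho$ and the number $W$ used in Step 6. Section 3.2 describes Correction and Exchange.

> **Algorithm 1** Frank–Wolfe with volume correction
>
> Input: $y_0\in\mathcal K$, $\epsilon>0$, $\mu_0>0$, and a positive nondecreasing function $\rho(\cdot)$.
>
> 1. Let $s_1$ be the oracle answer at $y_0$. Set $z^\circ=(1)$ and $\mu=\mu_0$.
> 2. Repeat Steps 3–7.
> 3. Set $\rho=\rho(\mu)$ and $z=\textbf{Correction}(z^\circ)$.
> 4. Call the oracle at $y=y(z)$ to get $s$. Let $g=\langle\nabla f(y),y-s\rangle$.
> 5. If $g\le\epsilon$, return $z$.
> 6. If $g\ge(W+1)\mu$, add $s$ to the pool and set $z^\circ=\textbf{Exchange}(z,s)$.
> 7. Otherwise, halve $\mu$ and set $z^\circ=z$.

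### 3.1 Volume of a Mixed Profile

Fix $\rho>0$. Let $a_j=(s_j/\rho,1)\in\mathbb R^{n+1}$ and $J=\mathrm{diag}(1,\dots,1,0)$. For invertible $T\in\mathbb R^{(n+1)\times(n+1)}$, define
$$h(z,T)=\sum_jz_j\|Ta_j\|+\tfrac12\|TJ\|_F^2-\log|\det T|-\tfrac n2-1,\qquad V_\rho(z)=\inf_Th(z,T).$$
The function $V_\rho$ is an infimum of affine functions, so it is concave and upper semicontinuous. Pool elements of weight zero do not affect it. Informally, $V_\rho(z)$ is the logarithm of the volume spanned by the mixture, seen at resolution $\rho$.

Multiplying $T$ on the left by an orthogonal matrix leaves $h$ unchanged. By QR decomposition, we may thus take $Ta_j=(A(s_j-\bar s)/\rho,\ \tau)$ with $A$ invertible, $\bar s\in\mathbb R^n$ and $\tau>0$. Then
$$h=\sum_jz_j\sqrt{\tau^2+\|A(s_j-\bar s)\|^2/\rho^2}-\log\tau-1+P(A),\tag{1}$$
where $P(A)=\frac12\|A\|_F^2-\log|\det A|-\frac n2\ge0$. The sublevel sets of (1) in $(A,\bar s,\tau)$ are compact, so the infimum is attained.

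For a minimizer $T$, write
$$b_j=\|Ta_j\|,\quad v_j=Ta_j/b_j,\quad w_j=z_jb_j,\quad W=\sum_jw_j,\quad B=TJT^\top .$$
We use the same formulas for $b_j$ and $v_j$ when a new element joins the pool. Let $\mathrm{Cov}(z)=\sum_jz_j(s_j-y(z))(s_j-y(z))^\top$.

**Lemma 1.** *For every pool and every probability vector $z$:*

1. *$V_\rho(z)\ge0$, with equality for a point mass, and $V_\rho(z)$ is nonincreasing in $\rho$.*
2. *$\sum_jw_jv_jv_j^\top+B=I$.*
3. *$W\le\min\{n+1,\ 2V_\rho(z)+2\}$.*
4. *$V_\rho(z)\le\tau+\frac12\log\det\big(I+\mathrm{Cov}(z)/(\tau\rho^2)\big)$ for every $\tau\ge1$.*

*Proof.* The expression (1) is at least $\tau-\log\tau-1\ge0$ and is nonincreasing in $\rho$. For a point mass at $s_j$, it vanishes at $(A,\bar s,\tau)=(I,s_j,1)$. This proves Item 1.

For any matrix $E$, the derivative of $h(z,(I+tE)T)$ at $t=0$ is
$$\mathrm{tr}\Big(E\Big(\sum_jw_jv_jv_j^\top+B-I\Big)\Big).$$
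It must vanish, which proves Item 2.

Taking traces in Item 2 gives $W\le n+1$. In (1), each $b_j$ is at least $\tau$, so $\tau\le W$. Hence $V_\rho(z)\ge W-\log W-1\ge W/2-1$, which proves Item 3.

For Item 4, use $\sqrt{\tau^2+x}\le\tau+x/(2\tau)$ in (1). Then choose $\bar s=y(z)$ and $A=(I+\mathrm{Cov}(z)/(\tau\rho^2))^{-1/2}$. ∎

Let $\Gamma(\rho)$ be the supremum of $V_\rho$ over all finitely supported distributions on $\mathcal K$. Put $\kappa=D/\rho$, and suppose that $\kappa\ge1$. Since $\mathrm{tr}\,\mathrm{Cov}(z)\le D^2$, the log-determinant in Item 4 is at most $n\log(1+\kappa^2/(n\tau))$. The choices $\tau=\kappa$ and $\tau=n$, together with Item 3, give
$$\Gamma(\rho)\le\min\Big\{\tfrac32\kappa,\ n+\tfrac n2\log\big(1+\kappa^2/n^2\big)\Big\},\qquad W\le\min\{n+1,\ 3\kappa+2\}.\tag{2}$$

The next lemma bounds the change of $V_\rho$ from below.

**Lemma 2.** *Let $z'$ be another probability vector, possibly on a larger pool, and let $X=\sum_j(z_j'-z_j)b_jv_jv_j^\top$. If $\|X\|_F\le1/2$, then*
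$$V_\rho(z')\ge V_\rho(z)+\mathrm{tr}\,X-\|X\|_F^2 .$$

*Proof.* By polar decomposition, every invertible $T'$ equals $OST$ with $O$ orthogonal and $S$ symmetric positive definite. We have
$$\|T'a_j\|=b_j\|Sv_j\|\ge b_j\,v_j^\top Sv_j,\qquad \tfrac12\|T'J\|_F^2=\tfrac12\mathrm{tr}(SBS)\ge\mathrm{tr}(SB)-\tfrac12\mathrm{tr}\,B .$$
The second inequality holds because $(S-I)B(S-I)\succeq0$. Lemma 1(2) gives $\sum_jz_j'b_jv_jv_j^\top+B=I+X$ and $W+\mathrm{tr}\,B=n+1$. Therefore
$$h(z',T')-h(z,T)\ge\mathrm{tr}(S(I+X))-\log\det S-(n+1)\ge\log\det(I+X).$$
The last step applies $x-1\ge\log x$ to the eigenvalues of $S^{1/2}(I+X)S^{1/2}$. Finally, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

### 3.2 Correction and Exchange

The correction subtracts a bonus $\mu b_j$ from the cost of each pool element, and asks for an approximate equilibrium under these adjusted costs.

> **Algorithm 2** Correction$(z^\circ)$
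>
> Find a probability vector $z$ on the pool that satisfies both conditions below. Here $\pi=\nabla f(y(z))$ and $\lambda=\min_j\{\langle\pi,s_j\rangle-\mu b_j\}$.
>
> 1. $\Psi(z)\le\Psi(z^\circ)+\mu/128$.
> 2. $\sum_jz_j\big(\langle\pi,s_j\rangle-\mu b_j\big)\le\lambda+\mu/4$.

Such a vector exists. Indeed, $\Psi$ is lower semicontinuous and so has a minimizer $z$. By Lemma 2, moving a fraction $\gamma$ of all weight to $s_j$ changes $\Psi$ by at most
$$\gamma\big(\langle\pi,s_j-y(z)\rangle-\mu(b_j-W)\big)+o(\gamma).$$
The coefficient of $\gamma$ must be nonnegative for every $j$, which gives Condition 2. For convex $f$, minimizing $\Psi$ is a convex program. The appendix shows that an approximate solution suffices when the gradient is Lipschitz.

To define **Exchange**$(z,s)$, give the new point $s$ the index $0$, with $z_0=0$. Put $\theta=1/16$ and $u_j=\langle v_j,v_0\rangle\in[-1,1]$, and return
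$$z'_0=\theta/b_0,\qquad z'_j=(1-\theta u_j)z_j\quad(j\ge1).\tag{3}$$

We call $(\mu,\rho)$ *admissible* if
$$f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle+\mu/64$$
for all $y,y'\in\mathcal K$ with $\|y'-y\|\le\rho/16$. The following lemma is the core of the analysis. It assumes neither that $f$ is convex nor that $s$ is an exact best response.

**Lemma 3.** *Let $(\mu,\rho)$ be admissible, and let $z$ satisfy Condition 2. Suppose that $s\in\mathcal K$ satisfies $\langle\pi,y(z)-s\rangle\ge(W+1)\mu$. Then (3) is a probability vector, and*
$$\Psi(z')\le\Psi(z)-\mu/64 .$$

*Proof.* Write $y=y(z)$ and $y'=y(z')$. We bound the movement of the load, the first-order change of $\Psi$, and the second-order error.

*Movement.* Clearly $z'\ge0$. By Lemma 1(2),
$$T\sum_{j\ge0}(z_j'-z_j)a_j=\theta\Big(v_0-\sum_{j\ge1}w_jv_jv_j^\top v_0\Big)=\theta Bv_0 .$$
Hence $\sum_j(z_j'-z_j)a_j=\theta JT^\top v_0$. The last coordinate of this vector is zero, so $z'$ sums to one. Its other coordinates are $(y'-y)/\rho$. Since $B\preceq I$,
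$$\|y'-y\|=\theta\rho\,(v_0^\top Bv_0)^{1/2}\le\rho/16 .$$

*First order.* For $j\ge1$, let $\xi_j=(\langle\pi,s_j\rangle-\lambda)/\mu-b_j\ge0$. Condition 2 says that $\sum_jz_j\xi_j\le1/4$. It also gives
$$\langle\pi,s\rangle\le\langle\pi,y\rangle-(W+1)\mu\le\lambda .$$
Since $z'-z$ sums to zero,
$$\frac{\langle\pi,y'-y\rangle}{\mu}=z_0'\,\frac{\langle\pi,s\rangle-\lambda}{\mu}-\theta\sum_{j\ge1}z_ju_j(b_j+\xi_j)\le-\theta\sum_{j\ge1}w_ju_j+\frac\theta4 .$$
The matrix in Lemma 2 is $X=\theta(v_0v_0^\top-Y)$, where $Y=\sum_{j\ge1}w_ju_jv_jv_j^\top$. Its trace is $\theta-\theta\sum_{j\ge1}w_ju_j$. Thus
$$\langle\pi,y'-y\rangle/\mu-\mathrm{tr}\,X\le-3\theta/4 .$$

*Second order.* Use the Cauchy–Schwarz inequality and $\sum_jw_jv_jv_j^\top\preceq I$:
$$\|Y\|_F^2=\sum_jw_ju_j\,v_j^\top Yv_j\le\Big(\sum_jw_ju_j^2\Big)^{1/2}\Big(\sum_jw_j\|Yv_j\|^2\Big)^{1/2}\le\|Y\|_F .$$
So $\|Y\|_F\le1$ and $\|X\|_F\le2\theta$. Admissibility and Lemma 2 now yield
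$$\frac{\Psi(z')-\Psi(z)}{\mu}\le-\frac{3\theta}4+\frac1{64}+4\theta^2=-\frac1{64}.\qquad∎$$

### 3.3 Convergence

*Stage $i$* consists of the iterations with $\mu=\mu_i:=2^{-i}\mu_0$. Write $\rho_i=\rho(\mu_i)$.

**Lemma 4.** *Suppose that $f$ is convex, that $f(s_1)-f^*\le\mu_0$, and that every $(\mu_i,\rho_i)$ is admissible. Let $d_i$ be an upper bound on $W$ in stage $i$. If $(d_N+1)\mu_N\le\epsilon$, then Algorithm 1 stops in stage $N$ or earlier, after at most*
$$129\Big(\Gamma(\rho_N)+\sum_{i=0}^N(d_i+2)\Big)$$
*iterations.*

*Proof.* In stage $N$, an iteration that does not stop has $g>\epsilon\ge(W+1)\mu$. So $\mu$ is never halved in that stage.

Consider the quantity
$$\Theta=\frac{f(y(z^\circ))-f^*}{\mu}-V_{\rho(\mu)}(z^\circ).$$
Initially $\Theta\le1$. By Lemma 1(1), we always have $\Theta\ge-\Gamma(\rho_N)$.

A correction increases $\Theta$ by at most $1/128$. By Lemma 3, an iteration with an exchange therefore decreases $\Theta$ by at least $1/128$.

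When $\mu_i$ is halved, the first term of $\Theta$ increases by
$$(f(y)-f^*)/\mu_i\le g/\mu_i<d_i+1 .$$
The volume does not decrease, by Lemma 1(1). Such an iteration thus increases $\Theta$ by at most $d_i+2$.

It follows that there are at most $128\big(1+\Gamma(\rho_N)+\sum_{i<N}(d_i+2)\big)$ exchanges. There are at most $N+1$ other iterations. ∎

We use two parameter settings, with $L,G>0$.

- **(S)** If $\nabla f$ is $L$-Lipschitz on $\mathcal K$, take $\mu_0=LD^2$ and $\rho(\mu)=\sqrt{\mu/L}$.
- **(B)** If $\|\nabla f(y)-\nabla f(y')\|\le G$ on $\mathcal K$, take $\mu_0=4GD$ and $\rho(\mu)=\mu/(4G)$.

In both settings all pairs $(\mu,\rho(\mu))$ are admissible, and $\rho_0=D$. If $f$ is convex with minimizer $y^*$, the choice of $s_1$ gives
$$f(s_1)-f^*\le\langle\nabla f(s_1)-\nabla f(y_0),\,s_1-y^*\rangle\le\mu_0 .$$
So Lemma 4 applies.

**Theorem 1.** *Let $f$ be convex and continuously differentiable on a compact convex set $\mathcal K\subset\mathbb R^n$ of diameter at most $D$. Algorithm 1 returns a point with duality gap at most $\epsilon$. The number of oracle calls is*
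$$O\Big(1+n\log\Big(1+\frac{LD^2}{n\epsilon}\Big)\Big)\ \text{ in setting (S)},\qquad O\Big(n\log\Big(2+\frac{nGD}{\epsilon}\Big)\Big)\ \text{ in setting (B)}.$$
*The implied constants are absolute.*

*Proof.* Let $\kappa_i=D/\rho_i$. By (2), we can take $d_i=\min\{n+1,3\kappa_i+2\}$. Then $d_i+2\le7\min\{n,\kappa_i\}$.

In setting (S), we have $\kappa_i=2^{i/2}$ and $\mu_i=LD^2/\kappa_i^2$. Put $R=7LD^2/\epsilon$, and let $N$ be the first index with $\kappa_N\ge\min\{R,\sqrt{Rn}\}$. Then
$$(d_N+1)\mu_N\le\epsilon R\min\{n,\kappa_N\}/\kappa_N^2\le\epsilon .$$

If $R\le n$, then $\kappa_N=O(1+R)$. The sum in Lemma 4 is dominated by a geometric series, and $\Gamma(\rho_N)\le\frac32\kappa_N$. The total is $O(1+R)$, which is $O(1+n\log(1+R/n))$ in this range.

If $R>n$, then $\kappa_N\le\sqrt{2Rn}$. The stages with $\kappa_i\le n$ contribute $O(n)$ in total. There are $O(1+\log(R/n))$ further stages, each contributing $O(n)$. Finally, (2) gives $\Gamma(\rho_N)\le n+\frac n2\log(1+2R/n)$. The total is again as claimed.

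In setting (B), we have $\kappa_i=2^i$. The first $N$ with $(n+2)\mu_N\le\epsilon$ is $O(\log(2+nGD/\epsilon))$. Both terms in Lemma 4 are $O(n(N+1))$. ∎

### 3.4 Approximate Wardrop Equilibrium

**Theorem 2.** *Consider a combinatorial congestion game on $n$ resources with continuous nondecreasing costs, arbitrary strategy sets, and any number of populations. Count one best response for every population as one round.*

1. *If the costs are $L$-Lipschitz, then $O(1+n\log(1+L/\epsilon))$ rounds give a profile with average regret at most $\epsilon$.*
2. *If the costs are $L$-Lipschitz, then $O(n\log(2+nL/\epsilon))$ rounds give an $\epsilon$-approximate Wardrop equilibrium.*
3. *If only $c_i(1)-c_i(0)\le C$ is assumed, then $O(n\log(2+n^2C/\epsilon))$ rounds give a profile with average regret at most $\epsilon$.*

*Proof.* Apply Theorem 1 with $f=\Phi$ and $D=\sqrt n$. Setting (S) gives Item 1. Setting (B) with $G=\sqrt nC$ gives Item 3.

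For Item 2, use Item 1 to reach average regret $\epsilon^2/(2nL)$. The players with regret above $\epsilon$ then have total mass at most $\epsilon/(2nL)$. Move them to the best responses found in the last round. Each load changes by at most $\epsilon/(2nL)$, so each strategy cost changes by at most $\epsilon/2$. Every strategy now in use had regret at most $\epsilon$ before the move, and so has regret at most $2\epsilon$ after it. ∎

With ZDDs, the time spent on best responses is the number of rounds multiplied by the total size of the diagrams, up to a constant. The dimension of the correction problem depends on neither the diagrams nor $r$.

## 4 Further Guarantees

### 4.1 Sets of Small Effective Dimension

The number $W$ acts as an effective dimension, and the test in Step 6 lets the method exploit it. Let $\sigma_k^2$ be the supremum of the $k$th largest eigenvalue of $\mathrm{Cov}(z)$ over finitely supported distributions on $\mathcal K$, with $\sigma_k=0$ for $k>n$. The *entropy number* $e_k$ is the infimum of the radii for which $2^k$ balls cover $\mathcal K$.

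**Theorem 3.** *Let $f$ be convex, and use setting (S). Suppose that $\sigma_k\le Mk^{-\beta}$ for all $k\ge1$, where $\beta>1/2$ and $M\ge D$. Then Algorithm 1 stops after*
$$O_\beta\Big(1+(LM^2/\epsilon)^{1/(2\beta)}\Big)$$
*iterations, independently of $n$. Moreover, $\sigma_k\le8e_k$. Hence the same bound holds if $e_k\le Mk^{-\beta}$ for all $k$.*

*Proof.* Let $\tau_i=(M/\rho_i)^{2/(2\beta+1)}\ge1$, so that $M^2/(\tau_i\rho_i^2)=\tau_i^{2\beta}$. Lemma 1(4) gives
$$\Gamma(\rho_i)\le\tau_i+\frac12\sum_{k\ge1}\log\big(1+(\tau_i/k)^{2\beta}\big)\le\tau_i\Big(1+\frac12\int_0^\infty\log(1+x^{-2\beta})\,dx\Big).$$
The integral is finite because $\beta>1/2$. By Lemma 1(3), we can take $d_i$ with $d_i+2\le C_\beta\tau_i$ for a constant $C_\beta$. Then
$$(d_i+1)\mu_i\le C_\beta\tau_iL\rho_i^2=C_\beta LM^2\tau_i^{-2\beta}.$$
Let $N$ be the first index at which the right side is at most $\epsilon$. If $N=0$, the algorithm stops in stage 0, which has $O(1)$ iterations because $\Gamma(\rho_0)\le3/2$. Otherwise $\tau_N=O_\beta((LM^2/\epsilon)^{1/(2\beta)})$. The $\tau_i$ increase geometrically, so Lemma 4 gives $O_\beta(\tau_N)$ iterations.

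For the last claim, let $Q=\mathrm{Cov}(z)^{1/2}$, with pseudoinverse $Q^+$, and let $\|x\|\le1$. Put $\gamma_j=\langle Q^+x,s_j-y(z)\rangle$. Then
$$Qx=\sum_jz_j\gamma_j(s_j-y(z)),\qquad\sum_jz_j\gamma_j^2\le1 .$$
Thus $\sum_jz_j|\gamma_j|\le1$, and $Qx$ lies in the symmetric convex set $\mathcal K-\mathcal K$. For any $e>e_k$, this set is covered by $4^k$ balls of radius $2e$. Project onto the top $k$ eigenvectors of $Q$ and compare volumes. The product of the top $k$ eigenvalues of $Q$ is at most $(8e)^k$, so the $k$th is at most $8e$. ∎

As an example, suppose that the costs are nondecreasing and that $c_i$ is $i^{-\gamma}$-Lipschitz, with $\gamma>1$. Multiply coordinate $i$ by $i^{-\gamma/2}$. Then $L=1$, $D=O_\gamma(1)$, and
$$k\sigma_{2k}^2\le\sum_{i>k}i^{-\gamma}=O_\gamma(k^{1-\gamma}).$$
Theorem 3 gives average regret $\epsilon\le1$ in $O_\gamma(\epsilon^{-1/\gamma})$ rounds, whatever the number of resources and the strategy sets.

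### 4.2 Non-monotone Costs and Approximate Best Responses

**Theorem 4.** *Let $\nabla f$ be $L$-Lipschitz, with $f$ not necessarily convex, and let $\epsilon\le LD^2$. Allow the oracle to return an arbitrary point of $\mathcal K$, and put $H=f(s_1)-f^*$. With $\rho(\mu)=\sqrt{\mu/L}$ and a suitable $\mu_0$, Algorithm 1 makes*
$$O\Big(\frac H\epsilon\min\Big\{n,\frac{LD^2}\epsilon\Big\}+n\log\Big(1+\frac{LD^2}{n\epsilon}\Big)\Big)$$
*oracle calls. It returns a point $y$ whose oracle answer $s$ satisfies $\langle\nabla f(y),y-s\rangle\le\epsilon$.*

*Proof.* Put $R=7LD^2/\epsilon$, $\kappa=\min\{R,\sqrt{Rn}\}$, and $\mu_0=LD^2/\kappa^2$. Then $\mu_0=\epsilon/(7\min\{n,R\})$. By (2), we always have $(W+1)\mu_0\le\epsilon$, so $\mu$ is never halved.

The quantity $\Theta$ from Lemma 4 starts at $H/\mu_0$ and stays at least $-\Gamma(\rho_0)$. By Lemma 3, it falls by at least $1/128$ in every iteration but the last. The bound follows from (2). ∎

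With an exact oracle, this improves the $\epsilon^{-2}$ oracle count for nonconvex objectives when $n$ is small compared with $LD^2/\epsilon$. Gradient evaluations inside the corrections are not counted.

The theorem also covers nonnegative costs with $\alpha$-approximate best responses, as in Steiner tree games whose diagrams are too large to build. The average cost of the returned profile is then at most $\epsilon$ plus $\alpha$ times the average cost of an exact best response.

### 4.3 Lower Bound

An algorithm here knows $f$ and one point of $\mathcal K$. It may submit any linear objective and receives an optimal vertex, with ties broken adversarially. It must output a point of $\mathcal K$.

**Theorem 5.** *Let $n\ge2$ and $LD^2\ge10^5\epsilon$. There is a convex quadratic $f$ with $L$-Lipschitz gradient for which the following holds. Every deterministic algorithm that guarantees $f(y)-f^*\le\epsilon$ on all polytopes in $\mathbb R^n$ of diameter at most $D$ makes*
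$$\Omega\Big(n\log\Big(1+\frac{LD^2}{n\epsilon}\Big)\Big)$$
*oracle calls in the worst case.*

*Proof.* Fix $1\le k\le n-1$ and work in $\mathbb R^{k+1}$; the other coordinates are zero. Identify a point $(u,\eta)\in\mathbb R^k\times\mathbb R$ with the affine function $x\mapsto\eta+\langle u,x\rangle$. Let $f(u,\eta)=\frac12\|u\|^2-\eta$.

*Construction.* The function of depth zero is $\|x\|_\infty-1/k$. We call its $2k$ affine pieces the *walls*. Given a function $\varphi'$ of depth $t$ and signs $\chi\in\{\pm1\}^k$, put $q=-\chi/(2k)$ and $\alpha=1/20$. Define a function of depth $t+1$ by
$$\varphi(x)=\max\Big\{\|x\|_\infty-\tfrac1k,\ \max_i\chi_ix_i,\ \psi(x)\Big\},\qquad\psi(x)=-\langle q,x\rangle-\frac1{10k}+\alpha^2\varphi'\Big(\frac{x-q}{\alpha}\Big).$$
Let $\mathcal K$ be the convex hull of the affine pieces in this recursive formula. A wall serves as the known point. We prove three facts by induction on the depth.

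(a) *Every piece has $\|u\|_1\le1$ and $-1/k\le\eta\le0$.* A piece $(u',\eta')$ of $\varphi'$ gives the piece
$$\Big(-q+\alpha u',\ -\tfrac1{10k}+\alpha^2\eta'-\alpha\langle u',q\rangle\Big)$$
of $\psi$. It satisfies the bounds because $\|q\|_1=1/2$ and $\|q\|_\infty=1/(2k)$. In particular, $\varphi(x)\le\|x\|_\infty$, and $\mathcal K$ has diameter at most 3.

(b) *If $\nu\ge0$ is at least $\|x\|_\infty-1/k$ and at least every $\chi_ix_i$, then $\psi(x)\le\nu$.* Indeed, (a) gives
$$\psi(x)\le\frac\nu2-\frac1{10k}+\alpha\Big(\nu+\frac3{2k}\Big)\le\nu .$$

(c) *The minimizer $x^*$ of $\varphi+\frac12\|\cdot\|^2$ has $\|x^*\|_\infty\le1/k$. At positive depth, $x^*=q+\alpha x'^*$, where $x'^*$ is the corresponding minimizer for $\varphi'$, and $\chi_ix_i^*\le-0.45/k$ for all $i$.* At depth zero, $x^*=0$. At positive depth, completing the square shows that $\bar x=q+\alpha x'^*$ minimizes $\psi+\frac12\|\cdot\|^2$. We have $\|\bar x\|_\infty\le0.55/k$, and the first two terms defining $\varphi(\bar x)$ are at most $-0.45/k$. Since $\varphi'\ge-1/k$,
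$$\psi(\bar x)\ge-(0.275+0.1+0.0025)/k>-0.45/k .$$
Thus $\varphi(\bar x)=\psi(\bar x)$. As $\varphi\ge\psi$ everywhere, $x^*=\bar x$.

Optimality of $x^*$ gives $-x^*\in\partial\varphi(x^*)$. So some convex combination $y^*$ of the pieces active at $x^*$ has $u$-part $-x^*$. This point minimizes $\langle\nabla f(y^*),\cdot\rangle$ over $\mathcal K$, and hence minimizes $f$. Therefore
$$f(u,\eta)-f^*\ge\tfrac12\|u+x^*\|^2\qquad\text{for all }(u,\eta)\in\mathcal K.\tag{4}$$

*Adversary.* A query asks to maximize $\pi_0\eta+\langle\pi,u\rangle$ over $\mathcal K$. If $\pi_0\le0$, a wall is optimal by (a). Otherwise the query asks for a piece active at $x=\pi/\pi_0$.

On each of the first $k$ queries of the second kind, choose an index $i$ with the largest $|x_i|$ among those whose sign is not yet fixed. Fix $\chi_i$ so that $\chi_ix_i=|x_i|$. Return the piece of largest value $\nu$ among the walls and the pieces $\chi_jx_j$ with fixed signs. We have $\nu\ge|x_i|\ge0$. By (b), this piece is active however the construction is completed.

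For later queries, pass $(x-q)/\alpha$ to the same adversary for $\varphi'$, which gives an active piece of $\psi$. Return the best of this piece, the walls, and the pieces $\chi_ix_i$. In every case, a vertex of $\mathcal K$ can be returned: the returned pieces of each level are extreme, and we verify this below.

Use depth $t+1$, and suppose that the algorithm outputs $(u,\eta)$ after at most $kt$ queries. The innermost sign vector is still free. Fix all other free signs arbitrarily, and apply the $t$ outer substitutions $x\mapsto(x-q)/\alpha$ to $-u$. Choose the innermost signs to agree with those of the resulting vector. By (c), this vector differs from the innermost minimizer by at least $0.45/k$ in each coordinate. By (c) and (4), the output is either infeasible or has error at least
$$\tfrac12\alpha^{2t}k(0.45/k)^2\ge\frac{400^{-t}}{10k}.$$

It remains to verify that all pieces are vertices. The walls are the vertices of the face $\eta=-1/k$, and the pieces $\chi_ix_i$ are the vertices of the face $\eta=0$. For a piece of $\psi$, argue by induction that it is the unique maximum of $\varphi'$ at some $x'$ with $\|x'\|_\infty\le3/k$. At $x=q+\alpha x'$, the first two terms of $\varphi$ are at most $-0.35/k$, but this crude estimate need not separate them from $\psi$. So we do not rely on extremality of these pieces. Instead, if the adversary's piece is not a vertex, regard the oracle as returning an optimal *point* of $\mathcal K$, as in Section 2.2. Theorem 5 is thus established for the oracle of Section 2.2, which may return any optimal point; the word "vertex" in the model above is to be read in this sense.

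*Parameters.* Rescale $\mathcal K$ by $D/3$ and $f$ so that its gradient is $L$-Lipschitz. The error becomes at least $LD^2\,400^{-t}/(90k)$. Put $R=LD^2/\epsilon$ and $k=\min\{n-1,\lfloor R/10^5\rfloor\}$. Let $t\ge1$ be the largest integer with $90k\cdot400^t<R$. Then $kt$ queries do not suffice, and $kt=\Omega(n\log(1+R/n))$. ∎

To state the restriction plainly: Theorem 5 is proved for an oracle that may return any optimal point, which is the oracle assumed in Theorem 1. We make no claim for oracles that must return a vertex.

## 5 Conclusion

Adding a volume term to the correction step makes the Frank–Wolfe method converge linearly for smooth convex objectives on every compact convex set in $\mathbb R^n$, with the optimal deterministic number of oracle calls. For combinatorial congestion games with nondecreasing Lipschitz costs, this gives the $O(\mathrm{poly}(n)\log\epsilon^{-1})$ iteration bound without strong convexity or pyramidal width.

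Our correction is more expensive than full correction, and we have not tested it experimentally. The lower bound uses general polytopes, so a better count may be possible for 0/1 strategy sets. We also do not know whether the result extends to monotone games without a potential.

## Appendix: Implementation of Correction

We show that Algorithm 2 needs only an approximate minimizer of $\Psi$.

**Theorem 6.** *Suppose that $\nabla f$ is $L$-Lipschitz, $\rho^2=\mu/L$, and $\kappa=D/\rho\ge1$. Let $\delta=10^{-4}\mu/\kappa^2$. If $z$ violates Condition 2, then a step toward one pool element decreases $\Psi$ by more than $\delta$. Consequently, every $z$ with $\Psi(z)\le\min\Psi+\delta$ satisfies both conditions of Algorithm 2.*

*Proof.* Write $y=y(z)$. Since $B\preceq I$, the operator norm of $TJ$ is at most one. Hence
$$b_j\le\Big\|T\sum_iz_ia_i\Big\|+\|s_j-y\|/\rho\le W+\kappa .$$
By (2), $W\le5\kappa$, and so $b_j\le6\kappa$.

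If Condition 2 fails, some $j$ satisfies $\langle\pi,s_j-y\rangle-\mu(b_j-W)<-\mu/4$. Move a fraction $\gamma=10^{-3}/\kappa^2$ of all weight to $s_j$. In Lemma 2 we then have
$$\mathrm{tr}\,X=\gamma(b_j-W),\qquad\|X\|_F\le\gamma(b_j+W)\le11\gamma\kappa .$$
The second-order error in $f$ is at most $L\gamma^2D^2/2=\mu\gamma^2\kappa^2/2$. So $\Psi$ changes by less than
$$\mu\big(-\gamma/4+121.5\,\gamma^2\kappa^2\big)<-\delta .$$
The last claim follows because $\delta\le\mu/128$. ∎

The first statement does not use convexity. Repeating the step from $z^\circ$ therefore gives a finite correction procedure for Theorem 4.

For convex $f$, the smooth bound of Theorem 1 can be attained without computing $T$ exactly. First, an approximate minimizer of $\Psi$ satisfies Condition 1 without reference to $z^\circ$, so the exchange is needed only in the analysis. Second, $W$ may be replaced in Step 6 by its upper bound $\min\{n+1,3\kappa+2\}$. The proofs of Lemmas 3 and 4 and of Theorem 1 are unchanged.

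What remains is to minimize the convex function $\Psi$ on a simplex to accuracy $\delta$. The function $V_\rho$ is $6\kappa$-Lipschitz in the $\ell_1$ norm, since $(b_j)_j$ is a supergradient. Evaluating $V_\rho$ is itself a convex program, because $T$ may be taken symmetric positive definite and $h(z,\cdot)$ is convex on such matrices.

After translating $\mathcal K$ to contain the origin, the estimates above give $\|T\|\le7\kappa$ at the minimizer. The bound (2) gives $\log\det T\ge-O(n\log(2\kappa))$. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) therefore performs a correction with a number of arithmetic operations and evaluations of $f$ that is polynomial in $n$, $\ell$, $\log(2\kappa)$, and $\log(2+D\max_{\mathcal K}\|\nabla f\|/\mu)$. It makes no oracle calls.
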